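# Lower Bounds for Minimizing the Number of Late Jobs on a Curved Shoreline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vehicle leaves one end of a shoreline and has to reach $n$ customers by their deadlines. Gendreau, Laporte and Solomon minimize the number of late jobs in polynomial time when the shoreline is straight, or when the deadlines increase along it. We show that any curvature makes the general case hard. Fix a $C^3$ curve that is computable in polynomial time and is not a straight segment, and let travel times be proportional to Euclidean distances between its points. Deciding whether all jobs can be on time is NP-hard with two distinct deadlines, and strongly NP-hard in general. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(n)}$ or $(nT)^{o(k)}$, where $k$ is the number of distinct deadlines and $T$ is the largest one. We match the last bound with an $(nT)^{O(k)}$ algorithm for positive integer shoreline matrices of bounded detour factor, a class that contains the rounded hard instances.

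**Keywords:** scheduling, deadlines, shoreline, computational complexity.

## 1. Introduction

We study a single vehicle that leaves a depot $0$ at time zero and serves jobs $1,\dots,n$. Travelling from $i$ to $j$ takes time $t_{ij}$, and job $j$ is late if it is reached after its deadline $d_j$. The number of late jobs is to be minimized. The depot and the jobs lie in this order along a shoreline, like ports served by a ship that sails directly from one call to the next.

Gendreau, Laporte and Solomon (1991) identify two solvable cases. If travel times are additive, as on a straight line, the identity permutation is optimal for all deadlines. If the shoreline is arbitrary but $d_1\le\dots\le d_n$, a dynamic program solves the problem in $O(n^3)$ time. It is natural to seek a case in between, with arbitrary deadlines on a shoreline that is convex, very smooth or almost straight.

The shoreline model is due to Psaraftis, Solomon, Magnanti and Kim (1990). They minimize the makespan under release times exactly on a line, and give heuristics for other shorelines. Tsitsiklis (1992) shows that deadline feasibility on a line is polynomial wherever the depot lies. It becomes strongly NP-complete when release times are added, and he also obtains hardness with release times and service times. Nagamochi, Mochizuki and Ibaraki (1997) prove hardness results on trees. These reductions rely on two-sided windows, service times or branching, none of which is present here.

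Without deadlines, shortest Hamiltonian paths with prescribed ends can be found in polynomial time on a class containing all shoreline matrices (Çela, Deineko and Woeginger, 2020). The planar Euclidean traveling salesman problem can be solved in time $2^{O(\sqrt n)}$ (de Berg, Bodlaender, Kisfaludi-Bak and Kolay, 2023). With deadlines, Ren and Salavatipour (2024) study approximation schemes in doubling metrics.

We prove that the case in between does not exist. Among $C^3$ curves computable in polynomial time, the problem with Euclidean travel times is trivial on a straight segment and strongly NP-hard on every other curve. To our knowledge, hardness was not known even for points in convex position. Two distinct deadlines already give NP-hardness, whereas one deadline is covered by the $O(n^3)$ algorithm. Under the Exponential Time Hypothesis (ETH), we also determine the order of the best exponent, both in the number of jobs and, for bounded detour factor, in the number of distinct deadlines.

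Section 2 contains the definitions, and Section 3 an auxiliary packing problem. The lower bounds are proved in Section 4. Section 5 presents the matching algorithm, and Section 6 concludes.

## 2. Shorelines and solvable cases

A nonnegative symmetric matrix $(t_{ij})$ with zero diagonal is a *shoreline matrix* if

$$\max\{t_{il},t_{lj}\}\le t_{ij}\le t_{il}+t_{lj}\qquad(0\le i\le l\le j\le n).\tag{1}$$

These are the conditions of Gendreau et al., with the depot as first point. They imply the triangle inequality, so late jobs can be postponed to the end of the schedule. Throughout, $k$ is the number of distinct deadlines and $T$ is the largest deadline.

A *shore* is a simple $C^3$ curve $\gamma$ in the plane, parametrized by arc length on a compact interval. We assume that $\gamma(s)$ can be computed to $p$ bits in time polynomial in $p$ and in the size of the rational number $s$. The shore is *curved* if it is not a straight segment. An arc of the unit circle, however short, is an example.

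An *instance on $\gamma$* consists of rational parameters $s_0<\dots<s_n$, an integer scale $\sigma>0$ and integer deadlines. Its exact travel times are $\sigma\|\gamma(s_i)-\gamma(s_j)\|$. A *rounding* is a symmetric integer matrix with zero diagonal whose entries are within 1 of the exact times. A rounding can be computed in polynomial time.

An instance is *feasible* if all jobs can be on time. It is *stable* if its exact matrix and all its roundings are shoreline matrices and agree on feasibility. All our hard instances are stable, so their difficulty comes neither from rounding nor from comparing irrational numbers.

On a straight shore, the identity permutation reaches each job $j$ at the earliest possible time $t_{0j}$, and is therefore optimal. On any matrix, dynamic programming over subsets (Held and Karp, 1962) solves the problem in $O(n^22^n)$ operations.

We use the following facts. PARTITION is NP-complete, and so is 3-coloring of graphs of maximum degree four (Garey and Johnson, 1979). Under ETH there is a constant $\beta>0$ such that the latter problem cannot be solved in time $O(2^{\beta N})$ on $N$ vertices (Impagliazzo, Paturi and Zane, 2001; see Cygan et al., 2017).

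## 3. A packing problem

An instance of LIST PACKING has $k\ge2$ bins and $m$ items. Item $i$ has a positive integer size $a_i$ and a nonempty list $L_i\subseteq\{1,\dots,k\}$. Bin $h$ has a nonnegative integer target $B_h$, and $\sum_hB_h=\sum_ia_i=A$. The question is whether each item can be placed in a bin of its list so that every bin $h$ has load exactly $B_h$. PARTITION is a special case with $k=2$.

Lower bounds in terms of the number of bins are known for bin packing without lists. See Jansen, Kratsch, Marx and Schlotter (2013), and the tight bound of Bringmann, Dürr and Węgrzycki (2026). The next lemma is in the spirit of those results, and we claim no novelty for it. Lists allow a short proof.

**Lemma 1.** Let $G$ have $N$ vertices and maximum degree at most four. Let $1\le g\le N$ and $r=\lceil N/g\rceil$. In time $(N2^r)^{O(1)}$, 3-coloring of $G$ reduces to LIST PACKING with $k=g+1$ bins, $m\le g3^r+6N$ items, lists of at most three bins, and $A\le2^{24r+1}m$.

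**Proof:** Split the vertices into $g$ nonempty groups of size at most $r$, one for each of the bins $1,\dots,g$. If some group has no proper coloring, then $G$ has none and we stop.

Call an edge *external* if it joins two groups. Each group meets at most $4r$ external edges. We can therefore choose greedily labels $p(e)\in\{0,\dots,8r-1\}$ so that external edges meeting a common group have different labels. Put $Z=2^{24r}$, and create two kinds of items.

- For each external edge $e$ and color $c\in\{0,1,2\}$, there is a token $(e,c)$ of size $2^{3p(e)+c}$. Its list consists of the two groups of $e$ and bin $k$.
- For each group and each proper coloring $\varphi$ of that group, there is a coloring item. It *requests* the token $(e,\varphi(u))$ for every external edge $e$ with an end $u$ in the group. Its size is $2Z$ minus the total size of the requested tokens. Its list consists of the group and bin $k$.

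Set $B_h=2Z$ for $h\le g$, and $B_k=A-2Zg$. The tokens allowed in a bin $h\le g$ are distinct powers of two with total less than $Z$. Hence coloring items have sizes in $(Z,2Z]$. Each group has at least three of them, so $B_k>0$.

A bin $h\le g$ has load $2Z$ if and only if it contains exactly one coloring item and exactly the tokens that this item requests. This can be arranged in all $g$ bins if and only if one can choose a coloring of each group so that no token is requested twice. That is the case precisely when $G$ is 3-colorable. The remaining items then fill bin $k$. □

## 4. Complexity on a curved shore

A short chord of a curve falls short of its arc by an amount nearly proportional to the cube of its length. We first work with an idealized version of this law, and then transfer the construction to the curve.

### 4.1 Cubic travel times

Given a LIST PACKING instance, put

$$S_h=6\sum_{f=1}^hf^3B_f,\qquad S=S_k,\qquad W=kS,\qquad X=(2k+m)W.$$

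Note that $S\ge6A\ge6$. Place the following points in $[0,X]$:

(i) *turning points* $z_0,\dots,z_k$, where $z_h=hW$ for even $h$ and $z_h=(2k+m+1-h)W$ for odd $h$;

(ii) an *item point* $y_i=(k+i)W$ for each item $i$;

(iii) two *$h$-anchors* $y_i\pm h\,a_i^{1/3}$ for each item $i$ and each $h\in L_i$.

The depot is $z_0=0$. The other $n=k+m+2\sum_i|L_i|$ points are the jobs.

A *cluster* is either a turning point, or an item point together with its anchors. Clusters are centered at distinct multiples of $W$ and have radius at most $kA\le W/6$. Thus points of different clusters are at least $W/2$ apart, and any two points are at least 1 apart. All points other than $z_0,\dots,z_h$ lie strictly between $z_{h-1}$ and $z_h$.

For a real number $\Lambda\ge2nX^3$, define the travel time

$$c(u,v)=\Lambda|u-v|-|u-v|^3\ \ge 0.$$

If $v$ lies between $u$ and $w$, at distances $\lambda$ and $\mu$ from them, then

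$$c(u,v)+c(v,w)-c(u,w)=3\lambda\mu(\lambda+\mu).\tag{2}$$

In particular, inserting a point into a monotone path makes the path longer.

For $h=1,\dots,k$, let $F_h$ consist of $z_h$ and all $h$-anchors. Let $b_h$ be the duration of the monotone path from $z_{h-1}$ through $F_h$ to $z_h$. Then $b_h\le\Lambda|z_h-z_{h-1}|$. Put

$$D_h=b_1+\dots+b_h+S_h.$$

The jobs in $F_h$ receive deadline $D_h$, and the item points receive deadline $D_k$. These deadlines will force $k$ passes in alternating directions, one for each bin.

**Lemma 2.** If the packing exists, some sequence meets all deadlines under the travel times $c$. Conversely, if some sequence exceeds no deadline by more than 5, the packing exists.

**Proof:** Given a packing, let pass $h$ run monotonically from $z_{h-1}$ to $z_h$, serving $F_h$ and the items of bin $h$. Each such item $i$ is inserted between its two $h$-anchors. By (2), this costs $6h^3a_i$. Pass $h$ therefore ends at time $D_h$, and all deadlines are met.

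Now consider a sequence that exceeds no deadline by more than 5. We show by induction on $h$ that it begins with passes $1,\dots,h$ of the following form. Pass $f$ runs monotonically from $z_{f-1}$ to $z_f$, and serves exactly $F_f$ and some items whose lists contain $f$.

Assume this for $h-1$. For $h<k$, let $Q$ be the part of the sequence from $z_{h-1}$ to the last visited point of $F_h$. For $h=k$, let $Q$ be all the rest of the sequence from $z_{k-1}$. In both cases $Q$ contains $F_h$, starts no earlier than $b_1+\dots+b_{h-1}$, and ends no later than $D_h+5$. Its duration thus satisfies

$$c(Q)\le b_h+S+5.\tag{3}$$

Suppose $Q$ is not a monotone path ending at $z_h$. Then it makes a backward step or continues after $z_h$, so its length on the real line is at least $|z_h-z_{h-1}|+1$. It has at most $n$ steps, and hence

$$c(Q)\ge b_h+\Lambda-nX^3\ge b_h+nX^3>b_h+S+5.$$

This contradicts (3). So $Q$ is monotone and ends at $z_h$.

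Next, suppose $Q$ serves a job $v\notin F_h$ that is not an item point $y_i$ with $h\in L_i$. Let $u$ and $w$ be the neighbors of $v$ in $F_h\cup\{z_{h-1}\}$. If $u$ and $w$ were in the same cluster, they would be the $h$-anchors of some item. Between these lie only the item point and anchors served in earlier passes, which excludes $v$. So $u$ and $w$ are in different clusters.

In (2) we then have $\lambda+\mu\ge W/2$ and $\lambda,\mu\ge1$, so that $\lambda\mu\ge W/4$. Inserting $v$ alone costs at least

$$3W^2/8\ge3S^2/2>S+5,$$

and further insertions only add to this. Again (3) is contradicted, which completes the induction.

Every item is therefore served in a pass belonging to its list. Let $A_h$ be the total size of the items served in pass $h$, and put

$$Y_h=\sum_{f=1}^hf^3(A_f-B_f).$$

The vehicle reaches $z_h$ at time $D_h+6Y_h$. Since $Y_h$ is an integer and $6Y_h\le5$, we have $Y_h\le0$ for all $h$. Summation by parts gives

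$$0=\sum_{h=1}^k(A_h-B_h)=\sum_{h=1}^{k-1}\Big(\frac1{h^3}-\frac1{(h+1)^3}\Big)Y_h+\frac{Y_k}{k^3}.$$

All coefficients are positive, so every $Y_h$ is zero. Hence $A_h=B_h$ for all $h$. □

### 4.2 Transfer to the curve

**Theorem 1.** Fix a curved shore $\gamma$. From a LIST PACKING instance one can compute, in time polynomial in its binary size, a stable instance on $\gamma$ that is feasible if and only if the packing exists. It has $n=k+m+2\sum_i|L_i|$ jobs and $k$ distinct deadlines. Its scale, its deadlines and the denominators of its parameters are at most $(nA)^{O(1)}$.

**Proof:** Since $\gamma$ is curved, $\gamma''$ is nonzero at some interior rational parameter. Shift this parameter to $0$ and put $\kappa=\|\gamma''(0)\|>0$. Constants in this proof depend only on $\gamma$. Finite differences give $\kappa$ to $p$ bits in time polynomial in $p$.

Let $0\le s<s'\le\eta$ with $\eta$ small, and write $\Delta=s'-s$. For $x,y\in[0,\eta]$ we have $\|\gamma'(x)-\gamma'(y)\|=(\kappa+O(\eta))|x-y|$. As $\gamma'$ is a unit vector,

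$$\|\gamma(s')-\gamma(s)\|^2=\int_s^{s'}\!\!\int_s^{s'}\Big(1-\tfrac12\|\gamma'(x)-\gamma'(y)\|^2\Big)dx\,dy=\Delta^2-\frac{\kappa^2+O(\eta)}{12}\Delta^4.$$

Taking square roots yields

$$\|\gamma(s')-\gamma(s)\|=\Delta-\frac{\kappa^2}{24}\Delta^3+O(\eta^4).\tag{4}$$

Let $H=CnX^4$ for a sufficiently large integer constant $C$, and put

$$\Lambda=24H^2/\kappa^2,\qquad\sigma^*=24nH^3/\kappa^2.$$

Then $\Lambda\ge2nX^3$, so Section 4.1 applies. For two points $u,v$ of that section, (4) with $\eta=X/H$ gives

$$\sigma^*\|\gamma(u/H)-\gamma(v/H)\|=n\,c(u,v)+O(nX^4/H).$$

Take $C$ large enough that the error is at most $1/2$ and $X/H\le1/4$.

Choose an integer $\sigma$ within 1 of $\sigma^*$. This changes each travel time by at most $1/4$. For each point $u$, choose as its parameter a multiple of $1/(16\sigma)$ within $1/(8\sigma)$ of $u/H$. This preserves the order of the points and changes each travel time by at most another $1/4$. Consequently, the exact matrix and every rounding satisfy

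$$|t_{uv}-n\,c(u,v)|\le2.\tag{5}$$

Finally, replace each deadline $D_h$ by an integer $\delta_h\in[nD_h+2n,\ nD_h+3n]$. These $k$ integers are distinct because $D_{h+1}-D_h\ge b_{h+1}>1$. Since $X\le6k^4(2k+m)A$, all the numbers have the stated size and can be computed in polynomial time.

Let $t$ be any matrix satisfying (5). For $u<v<w$, equation (2) shows that $nc$ satisfies the right inequality of (1) with slack at least $6n\ge6$. It satisfies the left inequality with slack at least $n(\Lambda-3X^2)\ge4$. Hence $t$ is a shoreline matrix.

By (5), every completion time under $t$ is within $2n$ of $n$ times its value under $c$. If the packing exists, the sequence of Lemma 2 therefore meets the deadlines $\delta_h$. Conversely, a sequence that meets the deadlines $\delta_h$ exceeds no $D_h$ by more than 5 under $c$, so the packing exists. □

**Theorem 2.** Fix a curved shore $\gamma$, and consider deciding the feasibility of stable instances on $\gamma$, given either exactly or by a rounding.

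(a) The problem is NP-hard with two distinct deadlines.

(b) It is NP-hard when all numerical data are bounded by a polynomial in $n$. Under ETH, such instances cannot be decided in time $2^{o(n)}$.

(c) Under ETH, there are $\varepsilon>0$ and $k_0$ such that, for every fixed $k\ge k_0$, instances with $k$ distinct deadlines cannot be decided in time $O((nT)^{\varepsilon k})$.

**Proof:** For (a), apply Theorem 1 to PARTITION.

For (b), apply Lemma 1 with $g=N$. Then $r=1$, and $m$, $k$ and $A$ are all $O(N)$. Theorem 1 produces an instance with $n=O(N)$ jobs and polynomially bounded data.

For (c), apply Lemma 1 with $g=k-1$, followed by Theorem 1. Both $nT$ and the construction time are at most $(N2^r)^{C'}$, where $C'$ is independent of $k$. Since $r\le N/g+1$ and $k\le2g$, the supposed algorithm would decide 3-colorability in time

$$\big(2^{C'N/g}+2^{2C'\varepsilon N}\big)N^{O(1)}.$$

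This contradicts ETH when $\varepsilon<\beta/(2C')$ and $g>C'/\beta$. □

Theorem 2 distinguishes zero late jobs from at least one. Unless P = NP, it therefore excludes every polynomial-time approximation ratio for the number of late jobs. Part (b) shows that under ETH the $2^{O(n)}$ bound of Section 2 has the right form even on a circular arc, in contrast with the $2^{O(\sqrt n)}$ bound for planar tours without deadlines.

Reversing time gives the corresponding result for the problem of Psaraftis et al. (1990). There, job $j$ may not be served before a release time $r_j$, and waiting is allowed.

**Corollary.** On every curved shore, minimizing the makespan under release times is strongly NP-hard, whether or not the vehicle must return to the depot. In the second case we allow one job to be located at the depot.

**Proof:** Take an instance from Theorem 2(b), an integer $R\ge T+\max_jt_{0j}$, and release times $r_j=R-d_j$.

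Suppose a sequence has completion times $C_j\le d_j$. Traverse it backwards, serving $j$ at time $R-C_j\ge r_j$. The first job of this tour can be reached in time because $R-T\ge\max_jt_{0j}$, and the tour returns at time $R$. Conversely, suppose a tour serves each $j$ at a time $v_j\ge r_j$ and returns by time $R$. Its reverse reaches $j$ by time $R-v_j\le d_j$.

If no return is required, add a job at the depot with release time $R$. □

## 5. Dynamic programming algorithm

We now show that the linear exponent in Theorem 2(c) is attained. Let $t$ be an integer shoreline matrix with positive off-diagonal entries. Put $x_j=\sum_{i=1}^jt_{i-1,i}$, and define the *detour factor*

$$\alpha=\max_{i<j}\frac{x_j-x_i}{t_{ij}}\ \ge1.$$

We identify point $j$ with $x_j$ and call $|x_i-x_j|$ the *span* of arc $(i,j)$. Thus $|x_i-x_j|/\alpha\le t_{ij}\le|x_i-x_j|$.

The rounded instances of Theorem 1 have $\alpha\le2$, because (5) places $t_{uv}$ between $\frac34$ and $\frac54$ times $n\Lambda|u-v|$. More generally, the ratio of arc to chord is bounded on a fixed shore. So $\alpha$ is bounded for all its shoreline roundings in which the exact times between distinct points are at least 2.

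The next lemma adapts the patching argument of Arora (1998) and the packing property used by de Berg et al. (2023).

**Lemma 3.** Let $P$ be a shortest path among those with the same first point, last point and set of points. Let $J$ be a real interval of length $\ell>0$.

(a) The arcs of $P$ with both ends in $J$ have total span at most $2\alpha\ell$.

(b) At most four arcs of $P$ have an end in $J$ and span greater than $\alpha\ell$.

**Proof:** (a) Let $v_1<\dots<v_r$ be the points of $P$ in $J$. Ignore directions and delete the arcs in question. For $i=1,\dots,r-1$ in turn, add one or two copies of $\{v_i,v_{i+1}\}$ so as to restore the parity of the degree of $v_i$. The parity of $v_r$ is then restored as well.

The resulting multigraph is connected, and its odd vertices are the two ends of $P$. Shortcutting an Euler trail gives a path with the same ends and points as $P$. The added edges take time at most $2\ell$. By the optimality of $P$, so do the deleted arcs, and their total span is at most $2\alpha\ell$.

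(b) Such an arc has exactly one end in $J$. It enters or leaves $J$, on the left or on the right, which gives four types. Suppose two arcs have the same type, say $(u,u')$ and $(v,v')$ both leave $J$ to the right, with $u'<v'$. The other types are symmetric.

Reversing the subpath between the two arcs replaces them by $\{u,v\}$ and $\{u',v'\}$. We have $t_{uv}\le\ell<t_{uu'}$, and $t_{u'v'}\le t_{vv'}$ by (1). The new path is shorter, a contradiction. □

Let $\delta_1<\dots<\delta_k=T$ be the distinct deadlines, which we may assume to be positive integers. Consider a path from the depot whose points carry labels in $\{1,\dots,k\}$, the depot having label 1. Call it *valid* if:

(i) labels do not decrease along arcs, and no arc enters the depot;

(ii) each job $j$ with label $h$ satisfies $\delta_h\le d_j$;

(iii) for each $h$, the arcs entering jobs with labels at most $h$ take total time at most $\delta_h$.

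All jobs of a valid path are on time. Conversely, a sequence of on-time jobs becomes valid if each job receives the least label $h$ such that it is completed by $\delta_h$.

Put $q=\lceil22\alpha^2k\rceil+1$. For a set $I$ of consecutive points, a *partial solution* is a family of at most $q$ disjoint labelled paths in $I$ satisfying (i) and (ii). Its *signature* records:

- the set $I$ and the number of jobs covered;
- the first and last point of each path, with their labels;
- for each $h$, the total time of the arcs entering jobs with label $h$.

A signature is discarded if one of these totals exceeds $T$.

**ALGORITHM INTERVALS**

**Step 0.** (Initialization). For every one-point set $I$, record the signatures of all partial solutions.

**Step 1.** (Merging). Consider the other sets $I$ by increasing size. Try every split of $I$ into two sets of consecutive points, and every pair of recorded signatures for them. Try every way of adding arcs from last points to first points that produces a partial solution. Record the resulting signatures.

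**Step 2.** (Termination). Among the signatures for $I=\{0,\dots,n\}$ that describe a single path from the depot and satisfy (iii), select one covering the most jobs. Recover its path by backtracking. □

**Theorem 3.** For an integer shoreline matrix with positive off-diagonal entries and detour factor $\alpha$, the algorithm minimizes the number of late jobs in time $(nT)^{O(\alpha^2k)}$.

**Proof:** Every recorded signature belongs to a partial solution, so the output is a valid path. It remains to show that the signature of an optimal path is recorded.

Take a valid path $P$ covering the most jobs. The arcs entering jobs with label $h$ form a subpath $P_h$, possibly empty. Reordering the interior of $P_h$ to make it shorter preserves validity. We may therefore assume that Lemma 3 applies to every $P_h$.

Let $J$ be an interval of length $\ell$. An arc with an end in $J$ and span at most $\alpha\ell$ lies in the concentric interval of length $(2\alpha+1)\ell$. By Lemma 3(a), all such arcs of $P$ have total span at most

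$$2\alpha(2\alpha+1)k\ell\le6\alpha^2k\ell.$$

By averaging, at most $18\alpha^2k$ of them pass over some point $p$ in the middle third of $J$, and we can take $p$ different from every $x_j$. Lemma 3(b) allows at most $4k$ longer arcs. Thus at most $22\alpha^2k$ arcs of $P$ with an end in $J$ pass over $p$.

Starting from $[x_0,x_n]$, split intervals at such points until each contains at most one $x_j$. This process ends, since each split reduces lengths by a factor of at least $3/2$. Let $J'$ be any interval that arises. Each end of $J'$ is $x_0$, $x_n$, or the splitting point of an interval containing $J'$. Hence at most $44\alpha^2k$ arcs of $P$ have exactly one end in $J'$.

The restriction of $P$ to $J'$ therefore consists of at most $q$ paths, and is a partial solution. By induction from the smallest intervals upwards, all these signatures are recorded, including that of $P$.

As $k\le n$, there are $n^{O(q)}(T+1)^k$ signatures. A pair of signatures can be joined in $n^{O(q)}$ ways. The time bound follows. □

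## 6. Conclusion

With arbitrary deadlines and Euclidean travel times, the straight line is the only tractable shore in the sense of Section 2, unless P = NP. On every curved shore, one deadline gives a polynomial problem, two give an NP-hard one, and an unbounded number gives a strongly NP-hard one. For bounded detour factor and a fixed number $k$ of deadlines, the problem is pseudo-polynomial, and under ETH the best exponent is $\Theta(k)$.

The reductions use deadlines whose slack is a vanishing fraction of the horizon. They say nothing about methods allowed to overrun deadlines by a fixed percentage. We also leave open whether the exponent in Theorem 3 must depend on the detour factor.
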